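# Collinearity and Computation in Near-Perfect Classification of High-Dimensional Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a subject is described by many curves, the Bayes error $R^*$ can be very small, and one wants a classifier whose error $R$ satisfies $R/R^*\to1$. We study how much collinearity among the curves this goal tolerates. The model has two equally likely Gaussian classes with a common unknown covariance, $n$ subjects per class, $p$ curves, and Mahalanobis distance $1\le\Delta\le\sqrt n$. The Bayes rule uses at most $q$ curves, with coefficients of smoothness $\alpha>1/2$. The correlation operator has bounded spectrum, and its lower bound $\gamma$ may vanish. The ratio $N=n/q$ exceeds a power of $\log(np)$.

The minimax rate of $R/R^*-1$, when small, is $\Delta^2N^{-2\alpha/(2\alpha+1)}$ for every $\gamma\le1/2$. We construct a tuning-free polynomial-time classifier that attains this rate, up to logarithms, whenever $\gamma\ge N^{-1/(8\alpha+4)}$. It attains $\Delta^2\gamma(\gamma^2N)^{-(8\alpha-1)/(8\alpha+2)}$ from there down to $\gamma=N^{-1/2}$, and $\Delta^2N^{-1/2}$ below that. For $n\le q^{3/2-\eta}$ and $q^3\le p\le q^{O(1)}$, we prove that a polynomial-time classifier with a better rate would solve a sparse canonical correlation detection problem, and that low-degree polynomials cannot solve that problem. If the problem is hard for polynomial time, all three regimes are therefore optimal in this range, up to logarithms.

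**Keywords:** Discriminant analysis; Group sparsity; Low-degree polynomials; Minimax rate; Statistical–computational gap.

## 1 Introduction

Delaigle and Hall (2012) showed that linear classifiers for curves can have vanishing error. A small difference $R-R^*$ then says little, and the ratio $R/R^*$ becomes the relevant criterion. Shao et al. (2011) used this criterion for high-dimensional vectors, and Cai and Zhang (2019) obtained minimax rates for sparse discriminant analysis. Xue, Yang and Yao (2024) proved $R/R^*\to1$ for a penalized classifier built on a large number of curves. All three keep the covariance or correlation spectrum between two positive constants. The last also uses irrepresentability and minimal signal conditions.

A fixed lower spectral bound is hard to defend for multichannel recordings, where one channel may be nearly a linear combination of others. It is therefore natural to let the bound $\gamma$ tend to zero and ask what is lost.

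In regression, the usual group lasso bounds multiply the estimation error by $1/\gamma$ (Lounici et al., 2011). For $\alpha$-smooth components, optimizing the multi-resolution oracle inequality of Yao and Zhang (2020, Theorem 1) gives the minimax rate times $\gamma^{-(2\alpha-1)/(2\alpha+1)}$. These guarantees deteriorate as soon as $\gamma\to0$.

For scalar predictors, there is evidence that some deterioration is computationally necessary. Zhang, Wainwright and Jordan (2014) and Lin, Mirrokni and Woodruff (2026) treat fixed designs and algorithms with sparse output. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) treat Gaussian designs and unrestricted output, by hiding a direction of very small variance. These results do not determine the rate when each predictor is a curve.

We find that curves behave differently from scalars. A polynomial amount of collinearity costs nothing beyond logarithms, even in polynomial time. Past the threshold $\gamma=N^{-1/(8\alpha+4)}$, a new exponent appears. Its source is that a block of $k$ scores costs $k$ noise units to estimate, but only $k^{1/2}$ to detect. Our classifier pays the factor $1/\gamma$ on the geometric mean $k^{3/4}$. When many curves are active, our lower bound produces the same exponent, conditionally on a hardness hypothesis for which we prove low-degree evidence.

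Several ingredients come from earlier work:

- Dyadic blocks are used as in Yao and Zhang (2020), and selection by chi-square tests as in Butucea and Stepanova (2017).
- We imitate an $\ell_1$ penalty by weighted ridge penalties (Grandvalet, 1998), and split a Gaussian vector into independent copies (Neufeld et al., 2024).
- Our testing schedule is borrowed from the binary counter of Dwork et al. (2010). Here it keeps polynomially many adaptive tests valid with only polylogarithmically many copies.
- The lower bound combines a hidden low-variance direction with a sparse canonical correlation model, of the kind studied by Gao, Ma and Zhou (2017).

Section 2 describes the model and the classifier, and Section 3 states the results. Section 4 proves them, using lemmas collected in Section 5.

## 2 Model and proposed classifier

### 2.1 Model and notation

Each of the $p$ curves is expanded in a given basis, and $\xi=(\xi_{jl}:j\le p,\ l\ge1)$ collects the scores. The two classes are equally likely, with $\xi\mid Y\sim N(\mu_Y,\Sigma)$ for $Y=1,2$. We observe $n$ independent subjects from each class.

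The scores of each curve are grouped into dyadic blocks $\{1\},\{2,3\},\{4,\dots,7\},\dots$. Blocks are indexed by $i$, and block $i$ has dimension $d_i$. The dimension of a set of blocks is the sum of their $d_i$. Let $\Lambda$ be the block diagonal part of $\Sigma$, whose blocks are assumed nonsingular. Write $\|b\|_\Sigma^2=b'\Sigma b$.

Suppose that $\delta=\mu_2-\mu_1=\Sigma\beta$, and put $\Delta=\|\beta\|_\Sigma$. The Bayes rule is linear with coefficient $\beta$, and $R^*=\Phi(-\Delta/2)$. Fix $\alpha>1/2$, $\Gamma\ge3$ and $B\ge2$. For $0\le\gamma\le1/2$, let $\mathcal P(\gamma,\Delta)$ be the class of models with distance $\Delta$ that satisfy:

**(A1)** $\gamma\Lambda\preceq\Sigma\preceq\Gamma\Lambda$.

**(A2)** $\beta$ vanishes outside at most $q$ curves, and $\sum_id_i^{2\alpha}\|\beta_i\|_\Lambda^2\le B\Delta^2$.

For Karhunen–Loève bases $\Lambda$ is diagonal. Then (A1) is the spectral condition of Xue, Yang and Yao (2024), with the lower constant allowed to vanish.

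Put $N=n/q$ and $L=\log(np)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,B,\Gamma$. We also assume:

**(A3)** $2\le q\le p$, $1\le\Delta\le\sqrt n$, and $N\ge CL^{C}$ for a sufficiently large $C$.

For a rule $\hat C$, let $R(\hat C)$ be its error given the training data, and let $\mathcal E(\hat C)=R(\hat C)/R^*-1$. A procedure is *polynomial-time* if both training and evaluation take time polynomial in $n$ and $p$. Real arithmetic, reading a score and drawing a normal variable each count as one step.

### 2.2 Passing to a Gaussian regression

Divide the sample into three parts with $n_0=\lfloor n/3\rfloor$ subjects per class, and let $m=\lfloor n_0/4\rfloor$. Within one part, let $\hat\delta$ be the difference of the class means, and let the rows of $Z$ be $m$ orthonormal within-class contrasts. For a scale $0<\lambda\le1$, draw $y\sim N(0,I_m)$ and set

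$$X=\lambda y\hat\delta'+(I_m-2\lambda^2yy'/n_0)^{1/2}Z.\tag{1}$$

Set $X=0$ if the square root does not exist. By Lemma 1, outside an exponentially rare event, $(y,X)$ is a Gaussian regression sample whose coefficient is proportional to $\beta$.

### 2.3 Block selection

The routine takes a vector $y\in\mathbb R^m$, finitely many $m\times d_i$ matrices $Q_i$ with orthonormal columns, a number $\omega\ge1$ and an integer $H\ge1$. Define

$$w_i=d_i^{1/2}+d_i/\omega^2 .$$

Enlarge $\mathbb R^m$ by an orthogonal copy of $\mathbb R^{d_i}$ for each $i$ and each $0\le h<H$. Let $G_{ih}$ be the isometry onto that copy. Each pair $(i,h)$ with $0\le h\le H$ has a price $\pi_{ih}=2^hw_i$, a regressor $W_{ih}$ and a monitor $U_{ih}$:

$$W_{ih}=\begin{cases}Q_i+2^{-h/2}G_{ih},&h<H,\\ Q_i,&h=H,\end{cases}\qquad U_{ih}=\begin{cases}Q_i,&h=0,\\ G_{i,h-1},&h\ge1.\end{cases}$$

Selecting successive pairs of block $i$ relaxes a ridge penalty on that block. Selecting $(i,H)$ removes the penalty.

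Let $T$ be the number of pairs, and put

$$J=\lceil\log_2n\rceil,\quad \ell=\lfloor\log_2T\rfloor+2,\quad \nu=J\ell,\quad x_*=\log\{4nJT(T+1)\},\quad t_*=16\nu x_*.$$

Fill the new coordinates of $y$ with independent standard normals. Then form the $\nu$ copies $y+\sqrt\nu(z_c-\bar z)$, where $z_1,\dots,z_\nu$ are independent standard normal vectors with average $\bar z$. If $y\sim N(f,I)$, the copies are independent $N(f,\nu I)$ vectors.

To *scan* an orthogonal projection $\Pi$ with a copy $y^\circ$ at threshold $t$, append to a queue every pair, not yet selected or queued, for which

$$\|U_{ih}'\Pi y^\circ\|^2-\nu\operatorname{tr}(U_{ih}'\Pi U_{ih})>t\pi_{ih}.\tag{2}$$

Start with no pair selected, and run $J$ rounds with $t=2^{J-1}t_*,\dots,2t_*,t_*$. Each round has its own $\ell$ copies, numbered $-1,0,\dots,\ell-2$. Writing $P_V$ for the projection onto $V$, a round proceeds as follows.

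1. Let $V_0$ be the span of the regressors selected so far. Scan $\Pi_0=I-P_{V_0}$ with copy $-1$.
2. For $s=1,2,\dots$, while the queue is nonempty, remove its first pair and select it. Let $V_s$ be the enlarged span. If $2^e$ is the largest power of two dividing $s$, scan $\Pi_s=P_{V_s}-P_{V_{s-2^e}}$ with copy $e$.

Let $a_i$ be the sum of $2^h$ over the selected pairs $(i,h)$. After the last round, output $\hat A=\{i:a_i\ge\omega\}$.

### 2.4 The classifier

**Step 1.** Let $\lambda$ range over the integer powers of $1+n^{-2}$ in $[n^{-1/2},1]$. Let $K$, $\omega$ and $2^H\ge2$ range over the powers of two up to $m$. For each combination, form (1) from the first part of the sample. For each block with $d_i\le K$, let $Q_i$ be an orthonormal basis for the corresponding columns of $X$. Run block selection on $\sqrt2\,y$.

**Step 2.** Form (1) from the second part, with $\lambda=1$. Fit least squares on each set found in Step 1, which gives one direction per set.

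**Step 3.** Form (1) from the third part, with $\lambda=1$. Let $\hat b$ be the least squares fit over the union of the lines spanned by these directions.

The rule $\hat C$ chooses class 2 when $\hat b'(\xi-\bar\mu)>0$, where $\bar\mu$ is the mean of all $2n$ subjects. The grids have polynomial size, and each run selects each pair at most once. The procedure is therefore polynomial-time. It uses none of $q,\gamma,\alpha,B,\Gamma,\Delta$.

## 3 Theoretical properties

Define $\psi_0=N^{-2\alpha/(2\alpha+1)}$, $\gamma_*=N^{-1/(8\alpha+4)}$ and

$$\psi=\begin{cases}\psi_0,&\gamma\ge\gamma_*,\\ \gamma\,(\gamma^2N)^{-(8\alpha-1)/(8\alpha+2)},&N^{-1/2}\le\gamma\le\gamma_*,\\ N^{-1/2},&\gamma\le N^{-1/2}.\end{cases}$$

With $\bar\gamma=\max(\gamma,N^{-1/2})$, this is equivalent to

$$\psi=\psi_0\max\{1,(\gamma_*/\bar\gamma)^{(4\alpha-2)/(4\alpha+1)}\}.\tag{3}$$

The first theorem gives the benchmark without computational limits. Its exponent is familiar from sparse additive regression (Raskutti, Wainwright and Yu, 2012).

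**Theorem 1.** *Under (A3), the following properties hold for every $\gamma\in[0,1/2]$.*

*(i) An exhaustive search rule satisfies $\log(R/R^*)\le C\Delta^2\psi_0$ with probability at least $1-C/n$, for every model in $\mathcal P(\gamma,\Delta)$.*

*(ii) For every procedure, some model in $\mathcal P(\gamma,\Delta)$ gives $\mathcal E\ge c\Delta^2\psi_0$ with probability at least $3/4$.*

**Theorem 2.** *Under (A3), for every $\gamma\in[0,1/2]$ and every model in $\mathcal P(\gamma,\Delta)$, the classifier of Section 2.4 satisfies*

$$\log\{R(\hat C)/R^*\}\le CL^9\Delta^2\psi$$

*with probability at least $1-C/n$.*

Fix $c_0=10^{-11}$. When $\bar\gamma>c_0\gamma_*/2$, equation (3) gives $\psi\asymp\psi_0$, so Theorem 2 is optimal up to $L^9$ among all procedures. The next theorem covers the remaining values of $\gamma$.

**Theorem 3.** *Assume (A3) and $\bar\gamma\le c_0\gamma_*/2$. Let $q\to\infty$ with $q^3\le p\le q^{O(1)}$ and $n\le q^{3/2-\eta}$, for a fixed $\eta\in(0,1/2)$. The detection problem $H_0$ against $H_1$, defined in (8) below, has the following properties.*

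*(i) Every polynomial $g$ of degree at most $q^\eta$ in the observations satisfies, for large $q$,*
$$|E_1g-E_0g|\le Cq^{-1/2}(\operatorname{Var}_0g)^{1/2}.$$

*(ii) Suppose a polynomial-time procedure, linear or not, achieves $\mathcal E\le c\Delta^2\psi$ with probability at least $3/4$ for every model in $\mathcal P(\gamma,\Delta)$. Then some polynomial-time test has error probabilities with sum at most $1/2+o(1)$.*

Property (i) is the customary evidence (Kunisky, Wein and Bandeira, 2019) for the following hypothesis.

**(HD)** For problem (8), under the conditions of Theorem 3, the sum of the two error probabilities of every polynomial-time test tends to one.

We do not prove (HD), and low-degree bounds do not imply hardness for every problem (Buhai et al., 2025). Theorems 1–3 do not use (HD). It enters only in the last part of the corollary.

**Corollary 1.** *Assume (A3) and let $n\to\infty$. Call a procedure ratio-optimal if $R/R^*\to1$ in probability, uniformly over $\mathcal P(\gamma,\Delta)$.*

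*(i) A ratio-optimal procedure exists if and only if $\Delta^2\psi_0\to0$.*

*(ii) A polynomial-time one exists if $L^9\Delta^2\psi\to0$.*

*(iii) Under (HD) and the conditions of Theorem 3 on $n,p,q$, a polynomial-time one exists only if $\Delta^2\psi\to0$.*

**Remark.** For $\alpha=2$, the three values of $\psi$ are $N^{-4/5}$, $\gamma^{-2/3}N^{-5/6}$ and $N^{-1/2}$, and the first transition is at $\gamma=N^{-1/20}$. Some restriction on $q$ is needed in Theorem 3, because exhaustive search is polynomial-time for bounded $q$. Outside the range of Theorem 3, we do not claim that the second and third regimes are optimal.

## 4 Proofs of Theorems 1–3 and Corollary 1

We use two standard inequalities.

**(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times d$ standard normal matrix, $d\le m$, lie within $\sqrt d+t$ of $\sqrt m$ (Davidson and Szarek, 2001).

**(F2)** If $G\sim N(0,A)$ with $A\preceq I_d$, then $|\|G\|^2-\operatorname{tr}A|\le2\sqrt{dx}+2x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

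Put $k_0=N^{1/(2\alpha+1)}$ and $k_1=(\bar\gamma^2N)^{2/(4\alpha+1)}$. Direct calculation gives

$$\gamma_*=k_0^{-1/4},\qquad \bar\gamma k_1^{1/4}=(\bar\gamma/\gamma_*)^{(4\alpha+2)/(4\alpha+1)},\qquad k_1\le k_0\iff\bar\gamma\le\gamma_*.\tag{4}$$

**Proof of Theorem 1:** For property (i), apply Lemma 3 to the subspaces formed by choosing $q$ curves and keeping their blocks with $d_i\le k_0$. There are at most $p^q$ such subspaces, each of dimension at most $2qk_0$. By (A1) and (A2), one of them has $e(A)\le\Gamma Bk_0^{-2\alpha}$. Since $L\le k_0$, the lemma applies with $\vartheta\lesssim\psi_0$.

For property (ii), use the model in part 2) of Lemma 4, with class means $\pm\Delta/2$ for $\xi_0$. Take $m_0=q-1$, and let $k$ be the largest power of two not exceeding $k_0$. Make $\xi_0$ the first score of one curve, and make $x_1,\dots,x_{m_0}$ the $k$-dimensional blocks of $m_0$ other curves.

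Then $\tau^2=c_0m_0k/n\asymp\psi_0$ and $k^{2\alpha}\tau^2\le c_0$. The discriminant score is $\Delta(\xi_0-f'x)$, and the correlation spectrum lies in $[0.64,1.21]$. The model thus belongs to $\mathcal P(\gamma,\Delta)$ for every $f$. By part 2) of Lemma 4, some $f$ gives $\operatorname{err}(\hat C,f)>1/100$ with probability at least $3/4$. On this event, part 1) with $h=f'x$ gives $\mathcal E>c_0\Delta^2\tau^2$. ∎

**Proof of Theorem 2:** We show that one grid point in Step 1 produces a good set. Let $k=\min(k_0,k_1)$, and choose grid values with

$$1\le\lambda\Delta\le1+n^{-2},\qquad 1\le\bar\gamma2^H\le2,\qquad 1\le KN^{-1/(2\alpha)}\le2,\qquad 1\le\frac{\min(k^{1/4},1/\bar\gamma)}{\omega}\le2.$$

Checking the two cases in (4) gives

$$n\psi=(nq)^{1/2}k^{1/2-\alpha}\asymp qk/(\bar\gamma\omega).\tag{5}$$

In the notation of Lemma 1, put $\beta^\circ=\sqrt2\beta_\lambda$ and $f=X\beta^\circ$. Then $1/2\le\|\beta^\circ\|_\Sigma\le1$. Since $\delta\delta'\preceq\Delta^2\Sigma$, we also have $\Sigma\preceq\Sigma_\lambda\preceq3\Sigma$. Given $X$, the vector $\sqrt2y$ is $N(f,2v_\lambda I_m)$, with $2v_\lambda=1+O(n^{-2})$. This law is within $O(n^{-3/2})$ of $N(f,I_m)$ in total variation, so we may assume the latter.

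*The design.* Let $D_0=cn/L$ with $c$ small. There are at most $\exp(CLD_0)$ sets of retained blocks with dimension at most $D_0$. By (F1) and a union bound, with probability at least $1-Ce^{-cn}$,

$$\tfrac12\sqrt m\,\|b\|_\Sigma\le\|Xb\|\le3\sqrt m\,\|b\|_\Sigma\tag{6}$$

for all $b$ in the span of $\beta^\circ$ and any one such set. We may include in this event that (6) holds for the part of $\beta^\circ$ on blocks with $d_i>K$. By (A3), $K\le D_0/2$.

Write $X_i=Q_iR_i$ and $\theta_i=R_i\beta_i^\circ$ for the retained blocks, and $Qb=\sum_iQ_ib_i$. By (6), $\|R_ib_i\|/(\sqrt m\|b_i\|_\Lambda)\in[1/2,3]$. Hence (A1) and (6) give, for every $b$ whose support has dimension at most $D_0$,

$$\|Qb\|^2\le36\Gamma\|b\|^2,\qquad\gamma\|\theta-b\|^2\le36\|f-Qb\|^2.$$

Using (A2) as well,

$$\sum_id_i^{2\alpha}\|\theta_i\|^2\lesssim n,\qquad\|f\|^2\lesssim n,\qquad\|f-Q\theta\|^2\lesssim nK^{-2\alpha}\le q.$$

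*The conditions of Lemma 2.* If $\gamma\ge N^{-1/2}$, let $\mathcal I$ consist of the blocks of active curves with $d_i\le k$. Otherwise $k=1$, and we take $\mathcal I=\emptyset$. In both cases condition (b) holds with $C_0=36\Gamma$.

Since $\omega^2\le\sqrt k$, we have $w_i\le2d_i/\omega^2$ whenever $d_i\ge k$. Summing over dyadic blocks, and using Cauchy–Schwarz with $\alpha>1/2$, gives

$$\sum_{i\in\mathcal I}w_i\lesssim\frac{qk}{\omega^2},\qquad\sum_{i\notin\mathcal I}w_i^{1/2}\|\theta_i\|\lesssim\frac{(nq)^{1/2}k^{1/2-\alpha}}{\omega}.$$

By (5), condition (a) holds with $\Psi=Cn\psi/\omega\gtrsim q$.

Finally, $J,\ell,x_*\lesssim L$, and $\omega\psi\le k^{1/4}N^{-1/2}\le N^{-3/8}$. Thus $J\ell^3\omega^2\Psi\lesssim L^4nN^{-3/8}$, and condition (c) follows from (A3).

*Conclusion.* Lemma 2 gives a set $\hat A$ of dimension at most $CL^4n\psi\le D_0$. The squared distance from $f$ to the span of its columns is at most $CL^9n\psi$. By (6), the corresponding coordinate subspace satisfies $e(\hat A)\lesssim L^9\psi$.

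Apply Lemma 3 to this one subspace in Step 2, conditionally on the first part of the sample. It gives a line with $e\lesssim L^9\psi$. Apply the lemma again in Step 3, where the number of lines is polynomial in $n$. Both applications are allowed, because $L^9\psi\le L^9N^{-1/2}$ is small. Part 2) of the lemma gives the result. ∎

**Proof of Theorem 3:** *The detection problem.* Let $k$ be the largest power of two not exceeding $k_1$, and set

$$r=\lfloor(q-1)/2\rfloor,\qquad M=\lfloor c_0/(\bar\gamma k^{1/4})\rfloor,\qquad\tau^2=c_0rMk/n,$$

$$\rho=(1-8\bar\gamma)^{1/2},\qquad\kappa=\tau(M-1)^{1/2}/\rho,\qquad a=8\bar\gamma\kappa.$$

By (4), $M\ge2$. Hence $\rho^2\ge1/2$ and $\kappa^2\le2\tau^2M$. In this regime $\psi=k_1^{3/4}/(\bar\gamma N)$, and substitution gives

$$\tau^2\asymp\psi,\qquad k^{2\alpha}\tau^2M\le c_0^3,\qquad a^2\le\min\{\bar\gamma/2,\ 128c_0^3r\sqrt k/n\}.\tag{7}$$

Draw independent uniform unit vectors $e_1,\dots,e_{rM}$ in $\mathbb R^k$. They are revealed to the tester, and property (i) will hold conditionally on them.

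An observation consists of a scalar $\varepsilon$ and two arrays of $k$-vectors. The array $x=(x_j)$ has $r$ rows of length $M$, and the array $z=(z_j)$ has $r$ rows of length $r^2$. Secretly and independently, mark one uniformly chosen position in every row of both arrays. For the positions of $x$, put

$$v_j=\frac{M^{-1}-1\{j\text{ marked}\}}{\{r(1-M^{-1})\}^{1/2}}\,e_j.$$

For the positions of $z$, let $u_j$ be $r^{-1/2}$ times an independent uniform unit vector if $j$ is marked, and zero otherwise. Then $\|u\|=\|v\|=1$. Given $(u,v)$, the tester receives $3n$ independent centered Gaussian observations, where

$$\begin{aligned}H_0&:\ (x,\varepsilon,z)\text{ is standard normal};\\ H_1&:\ (x,\varepsilon)\text{ and }z\text{ are each standard normal},\ \operatorname{Cov}(z,x)=\rho uv',\ \operatorname{Cov}(z,\varepsilon)=au.\end{aligned}\tag{8}$$

Property (i) is Lemma 5.

*Embedding in the classification model.* Put $f_j=\tau(rM)^{-1/2}e_j$ and $\sigma^2=1-a^2/(1-\rho^2)\ge15/16$. Turn an observation into a subject by setting

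$$\xi_0=\pm\sigma\Delta/2+f'x+\varepsilon,$$

with the sign given by the class. Make $\xi_0$ the first score of one curve. Make each $x_j$ and each $z_j$ the $k$-dimensional block of a separate curve. All other scores are independent standard normals, generated on demand. Since $M\le\sqrt N\le q$, this uses $1+rM+r^3\le p$ curves.

Under $H_1$, Gaussian conditioning gives $E(\varepsilon\mid x,z)=\kappa(u'z-\rho v'x)$, with residual variance $\sigma^2$. Put

$$h(x,z)=f'x+\kappa(u'z-\rho v'x).$$

The Mahalanobis distance is $\Delta$, and the discriminant score is $(\Delta/\sigma)\{\xi_0-h(x,z)\}$. The choice of $\kappa$ makes the coefficient of $x_j$ in $h$ equal to

$$f_j-\kappa\rho v_j=Mf_j\,1\{j\text{ marked}\}.$$

So only $1+2r\le q$ curves are active. By (7), the sum in (A2) equals

$$\Delta^2\sigma^{-2}\{1+\tau^2+k^{2\alpha}(\tau^2M+\kappa^2)\}\le2\Delta^2.$$

The covariance of $(x,\varepsilon,z)$ has extreme eigenvalues $1\pm(\rho^2+a^2)^{1/2}$, which lie in $[3\bar\gamma,2]$. Replacing $\varepsilon$ by $(\varepsilon+f'x)/(1+\tau^2)^{1/2}$ is a linear map with singular values in $[0.8,1.1]$. After this map, every block has identity covariance. Hence (A1) holds, and the model belongs to $\mathcal P(\gamma,\Delta)$ for all $u,v,f$. Moreover,

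$$E(h-f'x)^2=8\bar\gamma\kappa^2\le16\bar\gamma M\tau^2\le16c_0\tau^2.\tag{9}$$

*The test.* Convert $2n$ observations into a training sample, and run the given procedure without showing it $f$. Use the other $n$ observations to estimate the quantity $\operatorname{err}(\hat C,f)$ of Lemma 4. Choose $H_1$ if the estimate is below $3/400$.

Take $c$ small enough that $c\psi\le c_0\tau^2$. Under $H_1$, (9) and part 1) of Lemma 4 give $\operatorname{err}\le1/200$ with probability at least $3/4$. Under $H_0$, part 2) gives $\operatorname{err}>1/100$ with probability at least $3/4$. The estimate has conditional variance at most $1/(4n)$, so property (ii) follows. ∎

**Proof of Corollary 1:** Properties (i) and (ii) follow from Theorems 1 and 2.

For (iii), suppose that a polynomial-time procedure is ratio-optimal while $\Delta^2\psi$ stays bounded away from zero along a subsequence. If $\bar\gamma>c_0\gamma_*/2$ infinitely often along it, then $\psi\asymp\psi_0$ there, which contradicts Theorem 1(ii). Otherwise Theorem 3(ii) applies along the subsequence and contradicts (HD). ∎

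## 5 Auxiliary lemmas and their proofs

**Lemma 1.** *The pair $(y,X)$ in (1) is independent of $\bar\mu$. Up to total variation $e^{-m/8}$, its rows are independent, centered and jointly Gaussian. The design covariance, regression coefficient and noise variance are*

$$\Sigma_\lambda=\Sigma+\lambda^2\delta\delta',\qquad\beta_\lambda=\lambda v_\lambda\beta,\qquad v_\lambda=(1+\lambda^2\Delta^2)^{-1}.$$

**Proof of Lemma 1:** Only contrasts of the subjects enter (1), which gives independence from $\bar\mu$. The square root exists when $\|y\|^2\le2m$, an event of probability at least $1-e^{-m/8}$.

The vector $\hat\delta\sim N(\delta,2\Sigma/n_0)$ is independent of $Z$. Given such a $y$, the matrix $X$ is therefore Gaussian with mean $\lambda y\delta'$ and covariance $I_m\otimes\Sigma$. Thus its rows have the form $\lambda y_t\delta+N(0,\Sigma)$, independently over $t$. The formulas follow from $\Sigma_\lambda\beta=(1+\lambda^2\Delta^2)\delta$. ∎

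**Lemma 2.** *Run block selection on $y\sim N(f,I_m)$, with $f$ and the $Q_i$ fixed and $\omega\le2^H\le2/\bar\gamma$. Suppose that a vector $\theta$, a set $\mathcal I$ and numbers $\Psi,D_0$ and $C_0\ge1$ satisfy conditions (a)–(c):*

*(a) $\bar\gamma^{-1}\sum_{i\in\mathcal I}w_i+\sum_{i\notin\mathcal I}w_i^{1/2}\|\theta_i\|+\|f-Q\theta\|^2\le\Psi$, and $\|f\|^2\le2^J\Psi$.*

*(b) If the support of $b$ has dimension at most $D_0$, then $\|Qb\|^2\le C_0\|b\|^2$ and $\bar\gamma\|(\theta-b)_{\mathcal I}\|^2\le C_0\|f-Qb\|^2$.*

*(c) $D_0\ge C_2J\ell^3\omega^2\Psi+\max_id_i$, where $C_2$ is a sufficiently large constant depending on $C_0$.*

*Then, with probability at least $1-1/n$ and with $C$ depending only on $C_0$:*

*1) the dimension of $\hat A$ is at most $CJ\ell^3\omega\Psi$;*

*2) some $b$ supported on $\hat A$ satisfies $\|f-Qb\|^2\le CJ\ell^5t_*\omega\Psi$.*

**Proof of Lemma 2:** *Step 1: all tests are accurate.* Within a round, the projections scanned with the same copy $e\ge0$ are mutually orthogonal. Indeed, an earlier step $s'$ using that copy has $s'\le s-2^{e+1}$. The range of $\Pi_{s'}$ then lies in $V_{s-2^e}$, which is orthogonal to the range of $\Pi_s$. Copy $-1$ is used only once.

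Each scanned projection is determined by the history, and a scan reads only $\Pi y^\circ$. By induction over the scans, the unread components of the copies remain independent isotropic Gaussians given the history. Hence $\Pi y^\circ\sim N(\Pi f,\nu\Pi)$ given the history.

Put $g=U_{ih}'\Pi f$. By (F2) and the normal tail bound, with conditional probability at least $1-4e^{-x_*}$, the left side of (2) differs from $\|g\|^2$ by at most

$$2\|g\|(2\nu x_*)^{1/2}+2\nu\{(d_ix_*)^{1/2}+x_*\}\le\tfrac12\|g\|^2+8\nu x_*d_i^{1/2}\le\tfrac12\|g\|^2+\tfrac12t\pi_{ih}.$$

There are at most $JT(T+1)$ tests. So with probability at least $1-1/n$, every test satisfies

$$\text{queued}\ \Rightarrow\ \|U_{ih}'\Pi f\|^2>t\pi_{ih}/3,\qquad\text{not queued}\ \Rightarrow\ \|U_{ih}'\Pi f\|^2\le3t\pi_{ih}.\tag{10}$$

We work on this event. The vector $\Pi f$ has no component in the range of $G_{i,h-1}$ unless $(i,h-1)$ has been selected. By (10), the selected levels of block $i$ therefore form an initial segment $0,\dots,h_i-1$, and $a_i=2^{h_i}-1$.

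*Step 2: the state at the end of a round.* Let $V$ be the current span, and put $\zeta=f-P_Vf$, $F=\|\zeta\|^2$ and $g_i=Q_i'\zeta$. The binary expansion of the last step number writes $\zeta$ as $\Pi_0f$ minus at most $\ell-1$ of the vectors $\Pi_sf$. The queue is empty, so an unselected pair was never queued. For every such pair, (10) gives

$$\|U_{ih}'\zeta\|^2\le3\ell^2t\pi_{ih}.\tag{11}$$

Write $P_Vf=\sum W_{ih}b_{ih}$ over the selected pairs, and put $b_i=\sum_hb_{ih}$. For a selected pair with $h<H$, we have $G_{ih}'\zeta=-2^{-h/2}b_{ih}$ and $W_{ih}'\zeta=0$. Therefore

$$b_{ih}=2^hg_i,\qquad\|G_{ih}'\zeta\|^2=2^h\|g_i\|^2.$$

If $(i,H)$ is selected, then $g_i=0$. Otherwise $b_i=a_ig_i$ with $a_i<2/\bar\gamma$, and (11) applies to $(i,h_i)$. In every case,

$$\|g_i\|^2\le\tilde t\,w_i,\qquad\text{where }\tilde t=6\ell^2t\ge1.\tag{12}$$

The component of $\zeta$ in $\mathbb R^m$ is $f-Qb$, so $\|f-Qb\|^2\le F$. Suppose that $\{i:a_i>0\}$ has dimension at most $D_0$. Then (a), (b) and (12) give

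$$\begin{aligned}F=f'\zeta&=\sum_{i\in\mathcal I}(\theta_i-b_i)'g_i+\sum_{i\in\mathcal I}b_i'g_i+\sum_{i\notin\mathcal I}\theta_i'g_i+(f-Q\theta)'\zeta\\&\le(C_0\tilde t\Psi F)^{1/2}+2\tilde t\Psi+\tilde t^{1/2}\Psi+(\Psi F)^{1/2}.\end{aligned}$$

Consequently, for a constant $C_1\ge1$ depending only on $C_0$,

$$F\le C_1\ell^2t\Psi.\tag{13}$$

*Step 3: the total price.* Suppose a round with threshold $t$ starts with $F_0=\|\Pi_0f\|^2\le2C_1\ell^2t\Psi$. This holds in the first round by (a).

Consider one scan. Its range lies in $V_0^\perp$, so $\|\Pi f\|^2\le F_0$. The monitors with $h\ge1$ have mutually orthogonal ranges. By (10), the queued pairs with $h\ge1$ have total price at most $3\|\Pi f\|^2/t$.

Let $A$ be the set of blocks queued with $h=0$ in this scan. If $A'\subseteq A$ has dimension at most $D_0$, then (10) and (b) give

$$\sum_{i\in A'}w_i\le3C_0\|\Pi f\|^2/t\le6C_0C_1\ell^2\Psi.\tag{14}$$

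Since $d_i\le\omega^2w_i$, condition (c) shows that $A'$ actually has dimension at most $D_0-\max_id_i$. We may thus add the blocks of $A$ one at a time, and conclude that (14) holds for $A$ itself.

By the orthogonality in Step 1, the sum of $\|\Pi f\|^2$ over the scans of the round is at most $\ell F_0$. The total price of the round is therefore at most

$$3(C_0+1)\ell F_0/t\le6(C_0+1)C_1\ell^3\Psi.$$

Summing over the rounds so far gives

$$\Xi:=\sum_ia_iw_i\le6(C_0+1)C_1J\ell^3\Psi.\tag{15}$$

The set $\{i:a_i>0\}$ has dimension at most $\omega^2\Xi\le D_0$, so (13) applies. Since the threshold is then halved, (13) is the starting bound for the next round. By induction, (13) and (15) hold after every round.

*Step 4: the output.* For $i\in\hat A$, we have $d_i\le\omega^2w_i\le\omega a_iw_i$. With (15), this proves 1).

For $i\notin\hat A$, we have $a_i<\omega\le2^H$, so $(i,H)$ is unselected and $b_i=a_ig_i$. Applying (12) at $t=t_*$ gives $\sum_{i\notin\hat A}\|b_i\|^2\le\omega\tilde t\,\Xi$. Hence

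$$\|f-Qb_{\hat A}\|^2\le2F+2C_0\omega\tilde t\,\Xi,$$

and 2) follows from (13) and (15). ∎

**Lemma 3.** *Let $\Delta\ge1$, and form (1) with $\lambda=1$. For a subspace $A$, put $e(A)=\min_{b\in A}\|b-\beta\|_\Sigma^2/\Delta^2$. Let $\hat b$ minimize $\|y-Xb\|$ over the union of $S$ fixed subspaces, each of dimension at most $d$. Suppose that*

$$\vartheta=\min_Ae(A)+\{d+\log(nS)\}/n$$

*is below a small absolute constant. Then, with probability at least $1-C/n$:*

*1) $e(\operatorname{span}\hat b)\le C\vartheta$;*

*2) the rule based on $\hat b'(\xi-\bar\mu)$ satisfies $\log(R/R^*)\le C\Delta^2\vartheta$.*

**Proof of Lemma 3:** We use the notation of Lemma 1. Let $e=\min_Ae(A)\le1/2$, and let $b$ be the $\Sigma$-projection of $\beta$ onto a minimizing subspace. Then $b'\delta=\|b\|_\Sigma^2=(1-e)\Delta^2$. The population regression of the response on this one direction leaves variance

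$$\{1+(1-e)\Delta^2\}^{-1}\le(1+2e)v_1.$$

So some multiple $\tilde b$ of $b$ satisfies $\|\tilde b-\beta_1\|_{\Sigma_1}^2\le2ev_1$.

Comparing the residual sums of squares of $\hat b$ and $\tilde b$ gives

$$\|X(\hat b-\beta_1)\|\le\|X(\tilde b-\beta_1)\|+2\max_A\|P_{X\operatorname{span}(A,\tilde b)}(y-X\beta_1)\|.$$

By (F2) and a union bound, the squared maximum is at most $Cv_1\{d+\log(nS)\}$. By (F1), $\|Xb\|/\sqrt m$ is within a factor of two of $\|b\|_{\Sigma_1}$ on every $\operatorname{span}(A,\beta)$. Both statements hold with probability at least $1-C/n$.

It follows that $\|\hat b-\beta_1\|_\Sigma^2\le Cv_1\vartheta$, whereas $\|\beta_1\|_\Sigma^2=v_1^2\Delta^2\ge v_1/2$. The cosine $\chi$ of the $\Sigma$-angle between $\hat b$ and $\beta$ is therefore at least $1-C\vartheta$. This proves 1).

For 2), note that

$$R=\tfrac12\Phi(-\Delta\chi/2+G)+\tfrac12\Phi(-\Delta\chi/2-G),$$

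where $G\sim N(0,1/(2n))$ given $\hat b$. The function $\log\Phi$ is concave, with slope at most $\Delta/2+1\le3\Delta/2$ at $-\Delta/2$. Hence

$$R/R^*\le\exp\{3\Delta^2(1-\chi)/4\}\cosh(3\Delta G/2).$$

Now use $\log\cosh x\le x^2/2$, and the fact that $G^2\le\log(2n)/n$ with probability at least $1-1/n$. ∎

For the next lemma, label the classes by $\pm1$. Write a subject as $(\xi_0,x,z)$, where $x=(x_1,\dots,x_{m_0})$ has blocks in $\mathbb R^k$ and $z$ contains all remaining scores. Let $f=\tau m_0^{-1/2}(e_1,\dots,e_{m_0})$, with unit vectors $e_j$ and $\tau\le0.1$. For a rule $\mathcal C$, define

$$\operatorname{err}(\mathcal C,f)=P\{\mathcal C(f'x+\tau W,x,z)\ne\operatorname{sign}W\},$$

where $W$ is uniform on $[-1,1]$ and independent of $(x,z)$.

**Lemma 4.** *1) Suppose that $(x,z)$ has the same law in both classes, and that $\xi_0\mid x,z\sim N\{h(x,z)\pm\sigma\Delta/2,\sigma^2\}$ with $1/2\le\sigma^2\le1$. If $E(h-f'x)^2\le16c_0\tau^2$ and $\mathcal E(\mathcal C)\le c_0\Delta^2\tau^2$, then $\operatorname{err}(\mathcal C,f)\le1/200$.*

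*2) Suppose that $(x,z,\varepsilon)$ is standard normal and $\xi_0=\pm\mu+f'x+\varepsilon$ for a fixed $\mu$. Let the $e_j$ be independent and uniform, with $\tau^2=c_0m_0k/n$ and $m_0k\ge17$. Then any rule $\hat C$ trained on $n$ subjects per class satisfies $P\{\operatorname{err}(\hat C,f)\le1/100\}\le1/4$.*

**Proof of Lemma 4:** For 1), put $t=\xi_0-h$, and let $\varphi$ be the standard normal density. The Bayes rule is $\operatorname{sign}t$. Half the absolute difference of the two class densities of $t$ equals

$$\sigma^{-1}\varphi(\Delta/2)\,e^{-t^2/(2\sigma^2)}\sinh\{\Delta|t|/(2\sigma)\}.$$

Since $R^*\le2\varphi(\Delta/2)/\Delta$, it follows that

$$\mathcal E(\mathcal C)\ge\frac{\Delta^2}{4e}\,E\int_{-1}^1|t|\,1\{\mathcal C(h+t,x,z)\ne\operatorname{sign}t\}\,dt.\tag{16}$$

Let $\epsilon=1/1200$ and $G=(h-f'x)/\tau$. The point used in $\operatorname{err}$ has $t=\tau(W-G)$, whose conditional density is at most $1/(2\tau)$. If $|G|\le\epsilon$ and $|W|>2\epsilon$, then $\operatorname{sign}t=\operatorname{sign}W$ and $\epsilon\tau\le|t|\le1$. By Chebyshev's inequality and (16),

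$$\operatorname{err}(\mathcal C,f)\le\frac{16c_0}{\epsilon^2}+2\epsilon+\frac{2e\,\mathcal E(\mathcal C)}{\epsilon\Delta^2\tau^2}\le6\epsilon=\frac1{200}.$$

For 2), take admissible $f$ and $\tilde f$ with $\|f-\tilde f\|\ge\tau/2$. The variable $(f-\tilde f)'x/\tau$ is centered normal, with standard deviation in $[1/2,2]$. It falls in $[1/2,1]$ with probability at least $0.09$.

On that event, consider the values of $\xi_0$ between $\tilde f'x$ and $f'x$. They have density $1/(2\tau)$ in both definitions of $\operatorname{err}$, and the two definitions require opposite answers. Hence

$$\operatorname{err}(\mathcal C,f)+\operatorname{err}(\mathcal C,\tilde f)\ge0.09/4>2/100.$$

So any two points of $\mathcal G(\mathcal C)=\{f:\operatorname{err}(\mathcal C,f)\le1/100\}$ have inner product greater than $7\tau^2/8$. A uniform unit vector $e_j$ satisfies $E\exp(s\,e_j'\tilde e)\le\exp\{s^2/(2k)\}$ for each fixed unit vector $\tilde e$. By Chernoff's bound, $\mathcal G(\mathcal C)$ has prior probability at most $\exp(-m_0k/3)$.

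The Kullback–Leibler divergence of the training law at $f$ from the training law at $f=0$ is $n\tau^2=c_0m_0k$. Fano's inequality now gives

$$P\{f\in\mathcal G(\hat C)\}\le\frac{c_0m_0k+\log2}{m_0k/3}\le\frac14.\qquad∎$$

**Lemma 5.** *Under the conditions of Theorem 3, fix the vectors $e_j$, and let $\mathcal L$ be the likelihood ratio in (8). Let $\mathcal L^{\le D}$ be its projection, in $L^2(H_0)$, onto the polynomials of degree at most $D\le q^\eta$. Then $\|\mathcal L^{\le D}-1\|^2\le1/r$ for large $q$. In particular, property (i) of Theorem 3 holds.*

**Proof of Lemma 5:** Put $\varrho=(\rho^2+a^2)^{1/2}<1$, and let $\mathsf H_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation given $(u,v)$ is

$$\sum_{l\ge0}\varrho^l\,\mathsf H_l(u'z)\,\mathsf H_l\{(\rho v'x+a\varepsilon)/\varrho\}.$$

Let $(\tilde u,\tilde v)$ be an independent draw. The parts of degree $2l$ of the two likelihood ratios have inner product $\{u'\tilde u\,(\rho^2v'\tilde v+a^2)\}^l$. Multiplying over the $3n$ observations, and using the independence of $u$ and $v$, gives

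$$\|\mathcal L^{\le D}-1\|^2=\sum_{1\le l\le D/2}\binom{3n+l-1}{l}E(u'\tilde u)^l\;E(\rho^2v'\tilde v+a^2)^l.\tag{17}$$

The overlap $v'\tilde v$ is the average over the $r$ rows of $(M\,1\{\text{marks agree}\}-1)/(M-1)$. These variables are independent, centered and bounded by one. Hoeffding's inequality gives $(E|v'\tilde v|^l)^{1/l}\le C(l/r)^{1/2}$.

Next, $S=r\sqrt k\,u'\tilde u$ is symmetric, and the marks in a row of $z$ agree with probability $r^{-2}$. Therefore

$$E\cosh S\le\{1+r^{-2}(e^{1/2}-1)\}^r\le1+1/r.$$

The odd moments of $S$ vanish, and $ES^l\le l!/r$ for even $l\ge2$. Since $l\le n$, the $l$th term of (17) is at most

$$\frac1r\left[\frac{4n\{a^2+C(D/r)^{1/2}\}}{r\sqrt k}\right]^l.$$

By (7) and $n\le q^{3/2-\eta}$, the bracket is at most $512c_0^3+Cq^{-\eta/2}$, which is below $1/2$ for large $q$. Summing over $l$ gives the bound.

Finally, $E_1g-E_0g=\langle\mathcal L^{\le D}-1,\,g-E_0g\rangle$ for every polynomial $g$ of degree at most $D$. Cauchy–Schwarz gives property (i). ∎
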